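# Near-Optimal Finite-Sum Optimization with a Single Shuffle: Random-Access Rates for Convex Minimization and Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-sum optimization when the $n$ components are shuffled once and then read in that same order on every pass. For smooth convex components and condition number $\kappa$, we give a method that reaches accuracy $\varepsilon$ with $\Gamma\,(n+\sqrt{n\kappa})\log(1/\varepsilon)$ gradient evaluations, where $\Gamma$ is subpolynomial in the dimension, $\kappa$ and $\log(1/\varepsilon)$. Up to $\Gamma$, this is the optimal complexity under unrestricted random access. The same approach solves monotone inclusions, including convex–concave saddle problems, with $\Gamma\,(n+\sqrt n\,\kappa)\log(1/\varepsilon)$ evaluations. We also show that zero-respecting methods must lose a factor $\sqrt{\log(1/\varepsilon)}$ against random access, and we extend the upper bounds to objectives without strong convexity and to randomly partitioned data.

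## 1 Introduction

This paper concerns the minimization of $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$ when the components can only be read sequentially. Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. A uniformly random permutation $\pi$ is drawn once. Every *pass* then visits $f_{\pi(1)},\dots,f_{\pi(n)}$ in this order and evaluates one gradient of each. This is the *single-shuffle* model, which describes data that are shuffled, written to storage and streamed repeatedly.

With random access, the complexity is well understood. Variance reduction needs $O((1+\kappa/n)\log(1/\varepsilon))$ passes' worth of gradients [JZ13, DBL14]. Acceleration improves this to $O((1+\sqrt{\kappa/n})\log(1/\varepsilon))$ [All17, LZ18], and there is a matching lower bound [WS16]. Randomness is essential, since deterministic methods need the equivalent of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes [WS16].

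Much less is known for a single shuffle. Existing variance-reduced methods for cyclic or shuffled orders are guaranteed to converge in $O(\kappa\log(1/\varepsilon))$ passes [VGO18, HYMY21, MSR23], which is slower than full-batch acceleration. Shamir [Sha16] showed that one shuffle recovers the random-access rate for regularized least squares when $\kappa$ is below $n$ by logarithmic factors. His proof uses matrix concentration and is specific to quadratics. For general components, we know of no linear rate that improves on the $\sqrt\kappa\log(1/\varepsilon)$ passes obtained by ignoring the shuffle. This leaves the following question.

> *Does one shuffle, reused on every pass, provide the speedup of independent sampling?*

### 1.1 Our results

It does, up to a subpolynomial factor. Theorems 2 and 3 give the precise statements.

> **Theorem (informal).** With a single shuffle, $\Gamma\,(1+\sqrt{\kappa/n})\log(1/\varepsilon)$ passes suffice for smooth strongly convex finite sums, and $\Gamma\,(1+\kappa/\sqrt n)\log(1/\varepsilon)$ passes suffice for strongly monotone sums of monotone Lipschitz operators. The success probability is $0.99$, and $\Gamma=\exp\big(O(\sqrt{\log(d\kappa\log(1/\varepsilon))})\big)$.

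If $d$, $\kappa$ and $\log(1/\varepsilon)$ are polynomial in $n$, then $\Gamma=n^{o(1)}$. For $\kappa\ge n$, both bounds then improve on full-batch methods by a factor $n^{1/2-o(1)}$. Up to $\Gamma$, the first matches the lower bound of [WS16], which holds for $\kappa\gtrsim n$ and small $\varepsilon$ in dimension polynomial in $n$, $\kappa$ and $1/\varepsilon$. The second matches the random-access rate of [PB16, AM22] up to $\Gamma$.

The difficulty is that the iterates carry information about $\pi$. Variance reduction compares each component at the current point with its value at an earlier point, the *anchor*. Once the anchor depends on the order, these differences are no longer a random sample. We deal with this in two steps.

1. We compute two anchors from disjoint parts of the order, and use each to correct for the data consumed by the other. Repeating this along a binary tree solves a well-conditioned proximal subproblem to very high accuracy.
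2. The exact solution of that subproblem does not depend on $\pi$. Adding slight Gaussian noise to the computed solution therefore almost erases its dependence on $\pi$, and the next subproblem can use the same shuffle.

The first step is a recursive form of cross-fitting [CCD+18], applied to SVRG [JZ13]. The second adapts the use of perturbation to recycle randomness [SZ99, HK18] and to reuse data [DFH+15]. The outer loop follows the proximal-point reductions of [FGKS15, LMH15].

Sections 2 and 3 give the setting and the main theorems. Section 4 describes what a fixed order cannot do. Sections 5 and 6 present and analyze the algorithm, and Sections 7 and 8 contain extensions. Appendix A discusses further related work.

## 2 Setting and notation

Norms are Euclidean and $[n]=\{1,\dots,n\}$. The standard facts we use about resolvents and Moreau envelopes can be found in [BC17].

**Problem.** Given $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$ and a maximal monotone operator $B$, we seek $x^\star$ with
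$$0\in F(x^\star)+B(x^\star),\qquad F=\tfrac1n\textstyle\sum_iF_i .$$
The algorithm can evaluate the nonexpansive resolvents $P_\eta=(I+\eta B)^{-1}$.

**Assumption 1.** The operator $F+B$ is $\mu$-strongly monotone, the constants $0<\mu\le L$ are known, and one of the following holds.

- **(C)** $F_i=\nabla f_i$ with $f_i$ convex and $L$-smooth, and $B=\partial h$ with $h$ proper, closed and convex.
- **(M)** Each $F_i$ is monotone and $L$-Lipschitz.

We write $\kappa=L/\mu$. Given a starting point $x_0$, we call $x$ an *$\varepsilon$-solution* if $\|x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$.

**Single-shuffle protocol.** The instance is fixed, and then a uniform permutation $\pi$ of $[n]$ is drawn. In each pass, for *positions* $t=1,\dots,n$ in turn, the algorithm chooses a point $x$ and receives $F_{\pi(t)}(x)$. Its choice may depend on all earlier replies and on private coins. Every pass counts as $n$ evaluations, even if some replies are discarded.

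**Regularized subproblems.** For $\lambda\in[\mu,L]$ and a center $w\in\mathbb R^d$, let
$$G_i(x)=F_i(x)+\lambda(x-w),\qquad G=\tfrac1n\textstyle\sum_iG_i,$$
and let $u(w)$ be the unique zero of $G+B$. Set $\ell=2L$ in case (C) and $\ell=4L^2/\lambda$ in case (M). Then for all $i,x,y$,
$$\langle G_i(x)-G_i(y),x-y\rangle\ \ge\ \max\Big\{\lambda\|x-y\|^2,\ \tfrac1\ell\|G_i(x)-G_i(y)\|^2\Big\}.\tag{1}$$
In case (C), the second bound is cocoercivity of the gradient of a convex $2L$-smooth function. In case (M), it follows from the first bound because $G_i$ is $2L$-Lipschitz. We write $\chi=\ell/\lambda$.

For a set $S$ of positions, a bar denotes the average over $S$, as in $\bar G_S(x)=\frac1{|S|}\sum_{t\in S}G_{\pi(t)}(x)$.

## 3 Main results

For an integer $J\ge5$, define
$$N=\max\Big\{1,\frac{n}{2^{3J+12}}\Big\},\qquad
\lambda=\begin{cases}\max\{\mu,\ L/N\}&\text{in case (C)},\\ \max\{\mu,\ L/\sqrt N\}&\text{in case (M)}.\end{cases}\tag{2}$$
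In both cases $\mu\le\lambda\le L$ and $\chi\le\min\{4N,4\kappa^2\}$.

Our central result is that one shuffle can simulate many adaptive calls to a noisy proximal oracle. A *driver* is a procedure that submits centers $w$ to an oracle, choosing each as a function of the earlier replies only.

**Theorem 1.** *Let Assumption 1 hold, with $\lambda$ as in (2). There is an ideal oracle, independent of $\pi$, whose reply $z$ to a center $w$ satisfies, conditionally on the past,*
$$\mathbb Ez=u(w),\qquad \mathbb E\|z-u(w)\|^2\le\tfrac14\|w-u(w)\|^2,\tag{3}$$
*and which Algorithm 2 simulates in the following sense. Each call uses at most $3\cdot2^J$ passes. For every driver making $K$ calls, the laws of the reply sequence under Algorithm 2 and under the ideal oracle are within total variation distance*
$$K\sqrt{2^{11-J^2}d\,\kappa^6}.$$

The proof is in Section 6.3. To apply the theorem, fix $\varepsilon,\delta\in(0,1)$ and set
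$$\Lambda=\ln\frac{8\kappa}{\varepsilon\delta},\qquad J=\Big\lceil\sqrt{\log_2\big(2^{17}d\,\kappa^8\Lambda^2/\delta^2\big)}\ \Big\rceil .\tag{4}$$
Then $J\ge5$, and the distance in Theorem 1 is at most $\delta/2$ whenever $K\le4\kappa\Lambda$. The overhead in the bounds below is $6^J=\exp\big(O(\sqrt{\log(d\kappa\Lambda/\delta)})\big)$.

**Convex minimization.** The ideal oracle gives a gradient of the Moreau envelope with multiplicative noise. Acceleration tolerates such noise [VBS19], and we include the short argument.

**Theorem 2.** *In case (C), a single-shuffle method returns an $\varepsilon$-solution with probability at least $1-\delta$ in $O\big(6^J(1+\sqrt{\kappa/n})\,\Lambda\big)$ passes.*

*Proof.* Let $\phi(w)=\min_x\{f(x)+h(x)+\frac\lambda2\|x-w\|^2\}$. This function is $\lambda$-smooth, is minimized at $x^\star$, and has gradient $\lambda(w-u(w))$. Its strong convexity constant is at least $\lambda\mu/(\lambda+\mu)\ge\nu:=\mu/2$.

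Put $\tau=\frac12\sqrt{\nu/\lambda}$ and $y_0=x_0$. At step $k$ the driver submits $w_k=(x_k+\tau y_k)/(1+\tau)$, receives $z_k$, and sets
$$\hat g_k=\lambda(w_k-z_k),\qquad x_{k+1}=w_k-\frac{\hat g_k}{2\lambda},\qquad y_{k+1}=(1-\tau)y_k+\tau w_k-\frac\tau\nu\hat g_k .$$

Consider the ideal oracle first. Condition on the past and write $g=\nabla\phi(w_k)$. By (3), $\mathbb E\hat g_k=g$ and $\mathbb E\|\hat g_k\|^2\le2\|g\|^2$. Smoothness gives
$$\mathbb E\phi(x_{k+1})\le\phi(w_k)-\frac{\|g\|^2}{4\lambda}.$$
Convexity of the squared norm and the identity $\tau(y_k-w_k)=w_k-x_k$ give
$$\begin{aligned}\tfrac\nu2\mathbb E\|y_{k+1}-x^\star\|^2\le{}&(1-\tau)\tfrac\nu2\|y_k-x^\star\|^2+\tfrac{\tau^2}\nu\|g\|^2\\&+\tau\Big(\tfrac\nu2\|w_k-x^\star\|^2-\langle g,w_k-x^\star\rangle\Big)+(1-\tau)\langle g,x_k-w_k\rangle .\end{aligned}$$
The second line is at most $\tau(\phi(x^\star)-\phi(w_k))+(1-\tau)(\phi(x_k)-\phi(w_k))$, and $\tau^2/\nu=1/(4\lambda)$. Adding the two inequalities shows that
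$$\Psi_k=\phi(x_k)-\phi(x^\star)+\tfrac\nu2\|y_k-x^\star\|^2$$
satisfies $\mathbb E\Psi_{k+1}\le(1-\tau)\Psi_k$.

Take $K=\lceil\Lambda/\tau\rceil\le4\sqrt{\lambda/\mu}\,\Lambda$. Since $\Psi_0\le\lambda\|x_0-x^\star\|^2$,
$$\mathbb E\|y_K-x^\star\|^2\le4\kappa e^{-\Lambda}\|x_0-x^\star\|^2=\tfrac{\varepsilon\delta}2\|x_0-x^\star\|^2 .$$
By Markov's inequality, $y_K$ fails to be an $\varepsilon$-solution with probability at most $\delta/2$. Replacing the ideal oracle by Algorithm 2 adds at most $\delta/2$.

The number of passes is at most $3\cdot2^JK$. The claim follows from $\sqrt{\lambda/\mu}\le2^{3J/2+6}(1+\sqrt{\kappa/n})$ and $2^{5/2}<6$. ∎

**Monotone inclusions.** Here the plain proximal point method is enough.

**Theorem 3.** *In case (M), a single-shuffle method returns an $\varepsilon$-solution with probability at least $1-\delta$ in $O\big(6^J(1+\kappa/\sqrt n)\,\Lambda\big)$ passes.*

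*Proof.* Let $w_0=x_0$, and let $w_{k+1}$ be the reply to $w_k$. Write $u=u(w_k)$. Since $\lambda(w_k-u)\in(F+B)(u)$, strong monotonicity gives $\lambda\langle w_k-u,u-x^\star\rangle\ge\mu\|u-x^\star\|^2$. Hence
$$\|w_k-x^\star\|^2\ge\|w_k-u\|^2+(1+2\mu/\lambda)\|u-x^\star\|^2 .$$
Under the ideal oracle, (3) and $\mu\le\lambda$ yield, conditionally on the past,
$$\mathbb E\|w_{k+1}-x^\star\|^2\le\|u-x^\star\|^2+\tfrac14\|w_k-u\|^2\le\frac{\|w_k-x^\star\|^2}{1+2\mu/\lambda}\le e^{-\mu/\lambda}\|w_k-x^\star\|^2 .$$
Take $K=\lceil\Lambda\lambda/\mu\rceil\le2\Lambda\lambda/\mu$. Markov's inequality and Theorem 1 bound the failure probability by $\delta$. The pass count follows from $\lambda/\mu\le2^{3J/2+6}(1+\kappa/\sqrt n)$. ∎

**Additional results.** If every component is strongly convex and $\kappa\le n^{1-\gamma}$ for a fixed $\gamma>0$, a constant number of passes gives any inverse-polynomial accuracy, with no dependence on $d$ (Corollary 1). Corollary 2 removes strong convexity. Corollary 3 bounds communication for randomly partitioned data.

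## 4 Fixed orders and their limitation

The usual analysis of a cyclic method bounds how far the iterate moves within a pass. Such an analysis applies to every order, and part (i) below, a known argument [AS15, WS16], shows that it cannot improve on full-batch acceleration. Part (ii) shows that even a random order has a price when it is reused.

A method is *zero-respecting* [CDHS20] if it starts at $0$, and its queries and output are supported on coordinates that were nonzero in earlier replies. This covers the usual shuffled versions of SGD, SVRG and SAGA, with or without momentum.

**Proposition 1.** *Let $n\ge2$, $\kappa\ge2$ and $T\ge1$. The instances below are quadratic and of type (C) with $B=0$, and $\hat x$ is the output of any zero-respecting method after $T$ passes.*

1. *For every order, there is an instance on which $\|\hat x-x^\star\|^2\ge\frac12e^{-14T/\sqrt\kappa}\|x^\star\|^2$.*
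2. *For every integer $1\le k\le n/2$, there is one instance of dimension at most $4^{k+1}T$ on which, for every order,*
$$\|\hat x-x^\star\|^2\ge\tfrac12\,4^{-k}\exp\Big(-8T\sqrt{n/(k\kappa)}\Big)\|x^\star\|^2 .$$

The proof is in Appendix B. For $4^{-n}\le\varepsilon\le1/16$, take $k=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$, so that $\frac124^{-k}\ge\varepsilon^{3/4}$. Part (ii) then forces $\Omega\big(\sqrt{\kappa/n}\,\log^{3/2}(1/\varepsilon)\big)$ passes. For this class of methods, the overhead against random access is therefore unbounded.

## 5 Cross-anchored variance reduction

Fix a center $w$ and write $u=u(w)$. Suppose that an anchor $v$ was computed from the components at a set $A$ of positions, and let $H=[n]\setminus A$. Unused positions give random samples of $\bar G_H$, whereas we need $G$. The two are related by
$$G(u)=\bar G_H(u)+\frac1n\sum_{t\in A}\big(G_{\pi(t)}(u)-\bar G_H(u)\big).\tag{5}$$
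SVRG implicitly estimates the last sum by evaluating it at $v$. But $v$ was computed from those same components, so the errors of the summands need not cancel.

We instead compute two anchors $v_1,v_2$ from disjoint sets $A_1,A_2$, and evaluate each set at the anchor of the other. With $H=[n]\setminus(A_1\cup A_2)$, the full-batch term of SVRG is replaced by
$$q=\bar G_H(v_1)+\frac1n\sum_{t\in A_2}\big(G_{\pi(t)}(v_1)-\bar G_H(v_1)\big)+\frac1n\sum_{t\in A_1}\big(G_{\pi(t)}(v_2)-\bar G_H(v_2)\big).\tag{6}$$
A block of $m$ unused positions then produces a better anchor. Improving that anchor again requires a second, disjoint copy, which leads to a binary tree. A call of depth $j$ occupies $a_j=(2^j-1)m$ consecutive positions.

> **Algorithm 1: $\mathrm{Cross}(j,c)$**
>
> *Parameters:* operators $G_i$, starting point $w$, block length $m$, step size $\eta=1/(4\sqrt{\ell\lambda m})$.
>
> 1. If $j=0$, return $w$.
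> 2. Let $a=a_{j-1}$, $A_1=\{c+1,\dots,c+a\}$, $A_2=\{c+a+1,\dots,c+2a\}$, and $p_s=c+2a+s$ for $s\in[m]$.
> 3. Compute $v_1=\mathrm{Cross}(j-1,c)$ and $v_2=\mathrm{Cross}(j-1,c+a)$ with independent coins.
> 4. In two passes, evaluate all components at $v_1$ and at $v_2$. Form $q$ by (6).
> 5. In a third pass, set $x_1=v_1$ and, for $s\in[m]$,
> $$x_{s+1}=P_\eta(x_s-\eta g_s),\qquad g_s=G_{\pi(p_s)}(x_s)-G_{\pi(p_s)}(v_1)+q .$$
> 6. Return one of $x_1,\dots,x_m$, chosen uniformly at random.

Step 5 reuses $m$ values stored in step 4. If two evaluations per visit are allowed, these can be recomputed, and the method stores only $O(J)$ vectors.

**Theorem 4 (Subproblem bound).** *Let $G_1,\dots,G_n$ be any operators satisfying (1), let $u$ be the zero of $G+B$, and let $w\in\mathbb R^d$, all fixed independently of $\pi$. If $J\ge1$, $m\ge256\chi$ and $(2^J-1)m\le n/2$, then $v=\mathrm{Cross}(J,0)$ uses $3(2^J-1)$ passes and satisfies*
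$$\mathbb E\|v-u\|^2\le2\chi\Big(16\sqrt{\chi/m}\Big)^J\|w-u\|^2 .$$

This already covers regularized empirical risk minimization with $\kappa\ll n$.

**Corollary 1.** *In case (C), suppose that every $f_i$ is $\mu$-strongly convex. For each $J\ge1$ with $n\ge2^{J+10}\kappa$, fewer than $3\cdot2^J$ passes produce $v$ with*
$$\mathbb E\|v-x^\star\|^2\le2\kappa\big(2^{J+10}\kappa/n\big)^{J/2}\|x_0-x^\star\|^2 .$$

*Proof.* Apply Theorem 4 with $G_i=\nabla f_i$, $\lambda=\mu$, $\ell=L$, $w=x_0$ and $m=\lfloor n/2^{J+1}\rfloor\ge n/2^{J+2}$. ∎

### 5.1 Reusing the shuffle

Theorem 4 cannot be iterated directly, because its output depends on $\pi$ and its input must not. We add noise that is much larger than the error $\|v-u\|$ but smaller than the step $\|w-u\|$. Its scale must also be independent of $\pi$, so we derive it from the full-batch map
$$M(x)=P_{1/\ell}\big(x-G(x)/\ell\big).$$

> **Algorithm 2: noisy proximal step at $w$**
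>
> 1. In one pass, compute $\sigma(w)=\|w-M(w)\|/(4\sqrt d)$.
> 2. If $N>1$, compute $v=\mathrm{Cross}(J,0)$ with $m=\lfloor n/2^{J+1}\rfloor$. If $N=1$, obtain $v$ by applying $M$ to $w$ a total of $3J^2$ times.
> 3. Return $v+\sigma(w)\gamma$, where $\gamma\sim\mathcal N(0,I_d)$.

Every call uses fresh coins. The ideal oracle of Theorem 1 returns $u(w)+\sigma(w)\gamma$.

## 6 Analysis

We first identify what an anchor can know about $\pi$. We then show that each level of the tree contracts a held-out error, which proves Theorem 4. A hybrid argument finally gives Theorem 1.

### 6.1 Locality and exchangeability

Throughout Sections 6.1 and 6.2, the hypotheses of Theorem 4 hold.

**Lemma 1.** *The output of $\mathrm{Cross}(j,c)$ is a function of its coins and of $(\pi(c+1),\dots,\pi(c+a_j))$, and this function does not depend on $c$. Within the call, $x_s$ is a function of the coins of the two subcalls and of $\pi$ restricted to $A_1\cup A_2\cup\{p_1,\dots,p_{s-1}\}$.*

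*Proof.* We use induction on $j$, the case $j=0$ being trivial. The anchors are determined by the coins and by $\pi$ on $A_1\cup A_2$. Although step 4 reads every component, it uses $H$ only through
$$\bar G_H=\frac1{n-2a}\Big(nG-\sum_{t\in A_1\cup A_2}G_{\pi(t)}\Big).$$
So $q$ is determined by the same data. Update $s$ additionally uses only $\pi(p_s)$. ∎

For $v=\mathrm{Cross}(j,c)$ and any position $r\notin\{c+1,\dots,c+a_j\}$, define the *held-out error*
$$\mathcal E_j=\mathbb E\Big[\|G_{\pi(r)}(v)-G_{\pi(r)}(u)\|^2+\ell\lambda\|v-u\|^2\Big].$$
By Lemma 1 and the symmetry of $\pi$, this does not depend on $c$ or $r$.

**Lemma 2.** *If the random vectors $(Y_t)$ are exchangeable with $\mathbb E\|Y_t\|^2=V$, and the constants $\alpha_t$ sum to zero, then $\mathbb E\|\sum_t\alpha_tY_t\|^2\le2V\sum_t\alpha_t^2$.*

*Proof.* Let $C=\mathbb E\langle Y_t,Y_{t'}\rangle$ for $t\ne t'$, so that $|C|\le V$. Since $\sum_{t\ne t'}\alpha_t\alpha_{t'}=-\sum_t\alpha_t^2$, the expectation equals $(V-C)\sum_t\alpha_t^2$. ∎

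Now fix a call of depth $1\le j\le J$. Let $\mathcal F_s$ be generated by the coins of its two subcalls and by $\pi$ on $A_1\cup A_2\cup\{p_1,\dots,p_{s-1}\}$. Decompose
$$g_s-G(u)=D_s+\xi_s,\qquad D_s=G_{\pi(p_s)}(x_s)-G_{\pi(p_s)}(u),$$
and let $b_s=\mathbb E[\xi_s\mid\mathcal F_s]$. Inequality (1) controls $D_s$ for every order. The next lemma controls the remainder $\xi_s$, which does not involve $x_s$.

**Lemma 3.** *For every $s\in[m]$, $\ \mathbb E\|\xi_s\|^2\le6\,\mathcal E_{j-1}$ and $\mathbb E\|b_s\|^2\le5\,\mathcal E_{j-1}/m$.*

*Proof.* Write $\mathcal E=\mathcal E_{j-1}$ and $Z^e_t=G_{\pi(t)}(v_e)-G_{\pi(t)}(u)$ for $e\in\{1,2\}$. Given the coins and $\pi$ on $A_e$, the anchor $v_e$ is fixed and the other components are in uniformly random order. Thus $(Z^e_t)_{t\notin A_e}$ is exchangeable, with second moment at most $\mathcal E$.

Subtracting (5), with $A=A_1\cup A_2$, from (6) gives $q-G(u)=\bar Z^1_H+\zeta$, where
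$$\zeta=\frac1n\sum_{t\in A_2}\big(Z^1_t-\bar Z^1_H\big)+\frac1n\sum_{t\in A_1}\big(Z^2_t-\bar Z^2_H\big).$$
Each of the two terms is a zero-sum combination of one exchangeable family. Since $a\le n/4$ and $|H|\ge n/2$, its squared coefficients sum to
$$\frac a{n^2}+\frac{a^2}{n^2|H|}\le\frac3{8n}.$$
Lemma 2 bounds the second moment of each term by $3\mathcal E/(4n)$. Hence $\mathbb E\|\zeta\|^2\le3\mathcal E/n$.

Let $H_s=H\setminus\{p_1,\dots,p_{s-1}\}$, which has at least $n/2$ elements. Both $\zeta$ and $\bar Z_H^1$ are $\mathcal F_1$-measurable. Given $\mathcal F_s$, the index $\pi(p_s)$ is uniform on the set $\pi(H_s)$. Therefore
$$\xi_s=\zeta-\big(Z^1_{p_s}-\bar Z^1_H\big),\qquad b_s=\zeta-\big(\bar Z^1_{H_s}-\bar Z^1_H\big).$$
For nonempty $S\subseteq H$, the squared coefficients of $\bar Z^1_S-\bar Z^1_H$ sum to $1/|S|-1/|H|$. This is at most $1$ for $S=\{p_s\}$ and at most $1/n$ for $S=H_s$. By Lemma 2 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
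$$\mathbb E\|\xi_s\|^2\le\frac{6\mathcal E}n+4\mathcal E,\qquad\mathbb E\|b_s\|^2\le\frac{6\mathcal E}n+\frac{4\mathcal E}n .$$
Both claims follow because $n\ge2m\ge512$. ∎

### 6.2 Proof of Theorem 4

Let $\rho_s=\|x_s-u\|^2$. Since $u=P_\eta(u-\eta G(u))$ and $P_\eta$ is nonexpansive,
$$\rho_{s+1}\le\rho_s-2\eta\langle D_s+\xi_s,x_s-u\rangle+2\eta^2\|D_s\|^2+2\eta^2\|\xi_s\|^2 .$$
By (1), $2\langle D_s,x_s-u\rangle\ge\lambda\rho_s+\|D_s\|^2/\ell$. Also $2\eta^2\le\eta/(2\ell)$, because $\eta\ell=\frac14\sqrt{\chi/m}\le\frac14$. By Lemma 1, $x_s$ is $\mathcal F_s$-measurable, so
$$-2\,\mathbb E\langle\xi_s,x_s-u\rangle=-2\,\mathbb E\langle b_s,x_s-u\rangle\le\tfrac\lambda2\mathbb E\rho_s+\tfrac2\lambda\mathbb E\|b_s\|^2 .$$
Combining these facts gives
$$\frac\eta{2\ell}\,\mathbb E\big[\|D_s\|^2+\ell\lambda\rho_s\big]\le\mathbb E\rho_s-\mathbb E\rho_{s+1}+\frac{2\eta}\lambda\mathbb E\|b_s\|^2+2\eta^2\,\mathbb E\|\xi_s\|^2 .\tag{7}$$

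Let $r$ be a position outside the range of the call. Given $\mathcal F_s$, the indices $\pi(r)$ and $\pi(p_s)$ have the same law. Hence $\mathbb E\|D_s\|^2=\mathbb E\|G_{\pi(r)}(x_s)-G_{\pi(r)}(u)\|^2$. The output is a uniformly chosen iterate, so
$$\mathcal E_j=\frac1m\sum_{s=1}^m\mathbb E\big[\|D_s\|^2+\ell\lambda\rho_s\big].$$

Sum (7) over $s$ and multiply by $2\ell/(\eta m)$. Lemma 3 and the bound $\mathbb E\rho_1\le\mathcal E_{j-1}/(\ell\lambda)$ give
$$\mathcal E_j\le\Big(\frac2{\eta\lambda m}+\frac{20\chi}m+24\eta\ell\Big)\mathcal E_{j-1}=\Big(14\sqrt{\frac\chi m}+\frac{20\chi}m\Big)\mathcal E_{j-1}\le16\sqrt{\frac\chi m}\;\mathcal E_{j-1},$$
where the last step uses $m\ge256\chi$.

By (1), each $G_i$ is $\ell$-Lipschitz and $\lambda\le\ell$, so $\mathcal E_0\le2\ell^2\|w-u\|^2$. The error bound now follows from $\mathbb E\|v-u\|^2\le\mathcal E_J/(\ell\lambda)$. The tree has $2^J-1$ calls of positive depth, and each uses three passes. ∎

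### 6.3 Proof of Theorem 1

**The noise scale.** By averaging and Jensen's inequality, $G$ also satisfies (1). Thus
$$\|M(x)-M(y)\|^2\le\|x-y\|^2-\tfrac1\ell\langle G(x)-G(y),x-y\rangle\le\big(1-\tfrac1\chi\big)\|x-y\|^2 .\tag{8}$$
Since $M$ fixes $u=u(w)$, the triangle inequality gives
$$\frac{\|w-u\|}{2\chi}\le4\sqrt d\,\sigma(w)\le2\|w-u\| .\tag{9}$$
The upper bound proves (3). Neither $u(w)$ nor $\sigma(w)$ depends on $\pi$.

**One call.** We claim that for every fixed $w$,
$$\mathbb E\|v-u\|^2\le2\chi\,2^{-J^2}\|w-u\|^2 .\tag{10}$$
If $N>1$, then $m\ge n/2^{J+2}=2^{2J+10}N\ge2^{2J+8}\chi$. So $16\sqrt{\chi/m}\le2^{-J}$, and Theorem 4 gives (10). If $N=1$, then $\chi\le4$, and (10) follows from (8) because $(3/4)^3\le1/2$. The two cases use $1+3(2^J-1)$ and $1+3J^2$ passes, and both are at most $3\cdot2^J$ for $J\ge5$.

Let $\mathcal P_\pi(w)$ be the law of the reply of Algorithm 2 given $\pi$, and let $\mathcal Q(w)$ be the law of the ideal reply. If $\sigma(w)=0$, then $w=u$ by (9), and the two laws coincide by (10). Otherwise, Pinsker's inequality gives
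$$\mathrm{TV}\big(\mathcal N(v,\sigma^2I),\mathcal N(u,\sigma^2I)\big)\le\frac{\|v-u\|}{2\sigma}.$$
Convexity of total variation, together with (9), (10) and $\chi\le4\kappa^2$, then shows that for every $w$,
$$\mathbb E_\pi\,\mathrm{TV}\big(\mathcal P_\pi(w),\mathcal Q(w)\big)\le\frac{\mathbb E\|v-u\|}{2\sigma(w)}\le\sqrt{32\,d\chi^3\,2^{-J^2}}\le\sqrt{2^{11-J^2}d\,\kappa^6}.\tag{11}$$

**Many calls.** For $0\le k\le K$, let $\mathcal H_k$ be the joint law of $\pi$ and all replies when the first $k$ calls are ideal and the rest use Algorithm 2. The experiments $\mathcal H_{k-1}$ and $\mathcal H_k$ differ only in the kernel used for call $k$.

In both, the center $W$ of that call is a function of ideal replies, and so is independent of $\pi$. In both, the later replies are generated from $\pi$ and the history by the same kernels. The data-processing inequality gives
$$\mathrm{TV}(\mathcal H_{k-1},\mathcal H_k)\le\mathbb E_W\,\mathbb E_\pi\,\mathrm{TV}\big(\mathcal P_\pi(W),\mathcal Q(W)\big).$$
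Applying (11) and summing over $k$ completes the proof. ∎

## 7 Objectives without strong convexity

**Setting.** Consider case (C) without strong convexity. Suppose that $\Phi=f+h$ has a minimizer within a known distance $R$ of $x_0$, and let $0<\varepsilon<LR^2$.

**Corollary 2.** *With probability at least $1-\delta$, a single-shuffle method finds $x$ with $\Phi(x)-\min\Phi\le\varepsilon$ using*
$$\exp\Big(O\Big(\sqrt{\log\tfrac{2dLR^2}{\varepsilon\delta}}\Big)\Big)\cdot\Big(n+\sqrt{nLR^2/\varepsilon}\Big)$$
*gradient evaluations.*

*Proof.* Put $\mu=\varepsilon/R^2$ and $\Phi_\mu=\Phi+\frac\mu2\|\cdot-x_0\|^2$, absorbing the quadratic into $h$. The minimizer $x_\mu$ satisfies $\Phi_\mu(x_\mu)\le\min\Phi+\varepsilon/2$, and hence $\|x_\mu-x_0\|\le R$.

Theorem 2 with relative accuracy $\mu/L$ returns $y$ with $\|y-x_\mu\|^2\le\varepsilon/L$. One more pass computes the proximal-gradient step $x$ from $y$ with step size $1/L$. It satisfies $\Phi_\mu(x)-\Phi_\mu(x_\mu)\le\frac L2\|y-x_\mu\|^2$ [BT09, Lemma 2.3]. Therefore $\Phi(x)\le\Phi_\mu(x)\le\min\Phi+\varepsilon$. ∎

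The second factor is the random-access lower bound of [WS16].

## 8 Randomly partitioned data

**Setting.** The components are split uniformly at random among machines of prescribed sizes, and are never moved or copied. The first machine holds $n_1$ of them. In one round, it broadcasts a vector and receives one vector from each other machine. For this problem, [Sha16] treats least squares, while [LLMY17] treats general losses by giving the machines additional resampled data.

**Corollary 3.** *An $\varepsilon$-solution can be found with probability at least $1-\delta$ in $O\big(6^J(1+\sqrt{\kappa/n_1})\Lambda\big)$ rounds in case (C), and in $O\big(6^J(1+\kappa/\sqrt{n_1})\Lambda\big)$ rounds in case (M). Each machine makes $O(1)$ passes over its own data per round.*

*Proof.* Let each machine order its components at random, and concatenate the lists, starting with the first machine. The result is a uniform permutation.

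Replace $n$ by $n_1$ in the definitions of $N$ and $m$. When $N>1$, we still have $(2^J-1)m\le n/2$ and $m\ge2^{2J+8}\chi$. The proofs of Theorems 1–3 therefore apply, with $n_1$ in the pass counts.

All blocks lie on the first machine, so step 5 of Algorithm 1 is local. Every other pass needs only the sum of each remaining machine's components at one point, which costs one round. ∎

## 9 Discussion

A single shuffle achieves the optimal polynomial dependence on $n$ and $\kappa$ for smooth convex finite sums, and the known random-access dependence for monotone inclusions. These are statements about oracle complexity. The constants are far too large for practical use, and we make no claim about unmodified SVRG or SAGA.

The exact overhead remains open. Our upper bound is subpolynomial and depends mildly on $d$. Our lower bound is $\sqrt{\log(1/\varepsilon)}$ and covers only zero-respecting methods, a class that excludes Algorithm 2 because of its noise. Our analysis also needs each component to be convex or monotone, and does not cover sums where only the average has this property.

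## A Additional related work

**Shuffled SGD.** Without variance reduction, shuffling has been analyzed for minimization [NJN19, MKR20, SS21] and for minimax problems [DSM22]. In general, these rates are polynomial in $1/\varepsilon$. The open problem of [YSJ21] compares particular SGD dynamics through matrix inequalities, and our results do not address it. Comparing the next sample with the unused data, as we do in Section 6, follows the transductive viewpoint of [Sha16].

**Finite-sum monotone problems.** Under random access, the $\sqrt n$ speedup is due to [PB16, AM22], among others. Lower bounds under mean-square Lipschitz continuity appear in [HXZ21], and [Zho26] obtains the optimal complexity for the residual. These methods sample fresh indices throughout the run.

## B Proof of Proposition 1

We use Nesterov's quadratic chain, split into even and odd links as in [AS15]. Let $p=4T$ and $\beta=k(L-\mu)/(2n)$, and let $\theta\in(0,1)$ solve $\beta(1-\theta)^2=\mu\theta$. Since $\kappa\ge2$,
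$$\ln(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=\sqrt{\mu/\beta}\le2\sqrt{n/(k\kappa)}.\tag{12}$$

For $z\in\mathbb R^p$ put $z_0=1$. Link $j$ is the function $(z_j-z_{j+1})^2$ for $0\le j<p$, and link $p$ is $(1-\theta)z_p^2$. Let $Q_0(z)$ and $Q_1(z)$ be the sums of the even and odd links. Links of equal parity involve disjoint coordinates, so both functions are convex and $4$-smooth.

**Part (ii).** Introduce a block $x^S\in\mathbb R^p$ for every $k$-subset $S$ of $[2k]$, and define
$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_S\Big(\mathbb 1\{i\in S\}\,Q_0(x^S)+\mathbb 1\{i\in[2k]\setminus S\}\,Q_1(x^S)\Big).$$
Each $f_i$ is $\mu$-strongly convex and $L$-smooth. In every block, the stationarity conditions for the average are
$$\mu z_j+\beta(2z_j-z_{j-1}-z_{j+1})=0\qquad(j\in[p]),$$
with the convention $z_{p+1}=\theta z_p$. Every block of $x^\star$ is therefore $(\theta,\theta^2,\dots,\theta^p)$.

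Fix any order, and let $S$ consist of the first $k$ members of $[2k]$ to appear in it. In each pass, all components that hold the even links of block $S$ come before all those that hold its odd links.

Suppose that only coordinates $1,\dots,2r$ of this block have been revealed when a pass starts. The even links can then reveal only coordinate $2r+1$, and the odd links only coordinate $2r+2$. After $T$ passes, the coordinates beyond $2T$ are still zero. Since there are at most $4^k$ blocks,
$$\|\hat x-x^\star\|^2\ge\sum_{j=2T+1}^{4T}\theta^{2j}\ge\frac{\theta^{4T}}2\sum_{j=1}^{4T}\theta^{2j}\ge\frac{\theta^{4T}}{2\cdot4^k}\|x^\star\|^2 .$$
The claim follows from (12).

**Part (i).** Take $k=\lfloor n/2\rfloor\ge n/3$, and keep only the block $S$ determined by the given order. The factor $4^{-k}$ disappears, and $8\sqrt{n/k}\le8\sqrt3<14$. ∎
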